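# Adaptive batch sizes beyond the variance bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Sievert and Shah use the exact training loss to choose the batch size of stochastic gradient descent (SGD). On smooth Polyak–Łojasiewicz (PL) functions, they reach error $\varepsilon$ with $O(\log(1/\varepsilon))$ model updates and $O(\varepsilon^{-1}\log(1/\varepsilon))$ gradient computations. The best known gradient count is of order $1/\varepsilon$ and is proportional to the trace of the noise covariance. It is optimal for methods that see only gradients.

This work shows that access to the loss replaces the trace by a log-determinant, with the same order of model updates. The new bound is never worse. When the noise has bounded kurtosis it is $o(1/\varepsilon)$. It is then $O(\varepsilon^{-1/a})$ if the covariance eigenvalues decay like $j^{-a}$, and polylogarithmic if they decay geometrically. The method needs no knowledge of the noise. For every spectrum, we prove a lower bound for randomized algorithms that matches up to a universal constant. We also give matching bounds for smooth non-convex functions and an improved upper bound for convex functions.

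## 1 Introduction

Mini-batch SGD minimizes a loss $F:\mathbb R^d\to\mathbb R$ from sampled gradients $g(w;z)$ with mean $\nabla F(w)$. In the usual example, $F(w)=\frac1n\sum_i f(w;z_i)$ and $g$ is the gradient on a random training example. A model update with batch size $B_k$ is

$$w_{k+1}=w_k-\frac{\gamma}{B_k}\sum_{i=1}^{B_k}g(w_k;z_{k,i}).\tag{1}$$

If one sampled gradient has variance $\sigma^2$, then the average in (1) needs $\sigma^2/\lambda$ samples to have mean squared error $\lambda$. Small batches therefore suffice far from the optimum, and large ones are needed near it. Sievert and Shah (2019) turn this into a rule: evaluate the loss and set $B_k=\lceil c/(F(w_k)-F^\star)\rceil$.

### 1.1 Contributions

If the loss can be evaluated, should the gradients in a batch still be averaged? Loss differences reveal the projection of $\nabla F$ onto the *span* of the batch. A high-variance direction spoils the average for a long time, but a few extra samples cancel it within the span.

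Let $\alpha$ be the PL constant, $\kappa$ the condition number, $\Delta$ the initial gap, and $\ell=\log(\Delta/\varepsilon)$. This work does the following.

- It gives a method with $O(\kappa\ell)$ model updates that improves the number of gradient computations from
$$O\Big(\kappa\ell+\kappa\operatorname{tr}\frac{\Sigma}{\alpha\varepsilon}\Big)\qquad\text{to}\qquad O\Big(\kappa\ell+\kappa\,\nu\log\det\Big(I+\frac{\Sigma}{\nu\alpha\varepsilon}\Big)\Big)$$
(Theorems 1 and 5). The new bound also covers all loss evaluations. The eigenvalues of $\Sigma$ bound those of the noise covariance, and $\nu$ is a moment ratio equal to $\pi/2$ for Gaussian noise. The choice $\nu=\infty$ is always allowed and returns the old bound.
- It shows that, for finite $\nu$, the gradient count is still $o(1/\varepsilon)$ with only $O(\kappa\ell)$ loss evaluations, the number that Sievert and Shah use (Corollary 6).
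- It gives corresponding improvements for convex and for smooth non-convex functions (Corollaries 7 and 8).
- It proves that the PL and non-convex bounds are optimal for every spectrum and every $\nu\ge\pi/2$. This holds even if any dimension-independent number of loss evaluations is free (Theorem 9).

Like the theorems of Sievert and Shah, these results assume exact loss values. Section 3 defines the model, Section 4 states the results, and Section 5 discusses their limits. The proofs are in the appendices.

## 2 Related work

**Increasing and adaptive batch sizes.** Growing batches give linear convergence on strongly convex functions (Friedlander and Schmidt, 2012; Byrd et al., 2012). Sievert and Shah (2019, Thm. 1 and Cor. 5) treat PL functions. When their method is tuned to make $O(\kappa\ell)$ updates, their gradient bound is $O(\kappa M_U^2\ell/(\alpha\varepsilon))$, where $M_U^2$ bounds the second moment of a sampled gradient. Recent rules adapt to more problem parameters while retaining the sample complexity of SGD (Ji and Lan, 2026; Jastrzębski, 2026). Stochastic line searches adjust their parameters after successful and failed steps (Paquette and Scheinberg, 2020), and our doubling rule has that form.

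**Optimal rates under bounded variance.** For PL functions the best known count is $O(\kappa\ell+\kappa\sigma^2/(\alpha\varepsilon))$ (see Fatkhullin et al., 2022). For gradient-only algorithms, Masiha et al. (2026) prove that the second term is necessary, and Ou and Wang (2026) prove that both are. The optimal counts are also known for convex functions (Lan, 2012) and smooth functions (Ghadimi and Lan, 2013; Arjevani et al., 2023). Our lower bound borrows chain constructions from Carmon et al. (2020), geometrically shrinking links from Yue et al. (2023) and Ou and Wang (2026), and rarely informative samples from Arjevani et al. (2023). It adds a way of hiding each link inside a random noise subspace.

**Searching a span.** Optimizing over a span of gradients goes back at least to Narkiss and Zibulevsky (2005). The closest algorithmic idea is guided evolution strategies, which take finite differences along surrogate gradients (Maheswaranathan et al., 2019). The approximation power of random spans underlies randomized range finding (Halko et al., 2011) and kernel quadrature (Bach, 2017), where the effective dimension plays a role like the one it has here. Our key lemma uses the small-ball method of Mendelson (2015). To our knowledge, the resulting optimization bounds and their optimality are new.

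## 3 Preliminaries

Throughout, $F^\star=\inf F$ is finite and $F(w_0)-F^\star\le\Delta$. Norms are Euclidean.

**Definition 1.** $F$ is *$\beta$-smooth* if $\nabla F$ is $\beta$-Lipschitz. This implies

$$|F(w+v)-F(w)-\langle\nabla F(w),v\rangle|\le\tfrac\beta2\|v\|^2.\tag{2}$$

**Definition 2.** $F$ is *$\alpha$-PL* if $\|\nabla F(w)\|^2\ge2\alpha(F(w)-F^\star)$ for all $w$.

For PL functions we assume $\kappa=\beta/\alpha\ge1$ and $\varepsilon\le\Delta/20$.

A *loss evaluation* at $w$ returns $F(w)$. A *gradient computation* returns $\nabla F(w)+\xi$. The noise $\xi$ is drawn afresh from a law that depends on $w$, with mean zero and covariance $\Sigma(w)$.

To describe the noise, fix $\nu\in[1,\infty]$ and a sequence $s_1\ge s_2\ge\dots\ge0$ with $\sigma^2=\sum_js_j<\infty$. For $\lambda>0$, put

$$N(\lambda)=\sum_j\frac{s_j}{\lambda+s_j/\nu},\qquad \Lambda(\lambda)=\int_\lambda^\infty N(x)\frac{dx}{x}=\nu\sum_j\log\Big(1+\frac{s_j}{\nu\lambda}\Big).$$

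When $\nu=\infty$, both equal $\sigma^2/\lambda$.

**Definition 3.** The noise has *type $(\nu,s)$* if, for all $w,v\in\mathbb R^d$ and $\lambda>0$,

$$v^\top\Sigma(w)v/\nu\le\big(\mathbb E|\langle v,\xi\rangle|\big)^2,\tag{3}$$

$$\operatorname{tr}\big[\Sigma(w)\,(\lambda I+\Sigma(w)/\nu)^{-1}\big]\le N(\lambda).\tag{4}$$

For $\nu=\infty$, this says only that the variance is at most $\sigma^2$. Gaussian noise satisfies (3) with $\nu=\pi/2$. By Hölder's inequality, (3) also holds if every $\langle v,\xi\rangle$ has kurtosis at most $\nu$.

Condition (4) holds if the $j$th eigenvalue of $\Sigma(w)$ is at most $s_j$. The eigenvectors may vary arbitrarily with $w$. Letting $\lambda\to\infty$ in (4) gives $\operatorname{tr}\Sigma(w)\le\sigma^2$. Conversely, every rank-one covariance of trace at most $\sigma^2$ satisfies (4), because

$$\frac{\sigma^2}{\lambda+\sigma^2/\nu}=\sum_j\frac{s_j}{\lambda+\sigma^2/\nu}\le N(\lambda).\tag{5}$$

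The function $N(\lambda)$ is nonincreasing and $\lambda N(\lambda)$ is nondecreasing and at most $\sigma^2$. Hence

$$N(\lambda)\le\Lambda(\lambda)\le\sigma^2/\lambda.\tag{6}$$

If $\nu<\infty$, dominated convergence gives $\lambda\Lambda(\lambda)\to0$ as $\lambda\to0$.

From now on the noise has type $(\nu,s)$. Constants hidden in the numbered statements are universal.

## 4 Convergence

Table 1 summarizes the results.

| Function class | Model updates | Gradients, variance bound | Gradients, this work | This work, $s_j\le j^{-a}$ |
|---|---|---|---|---|
| PL | $\kappa\ell$ | $\kappa\big(\ell+\frac{\sigma^2}{\alpha\varepsilon}\big)$ | $\kappa\big(\ell+\Lambda(\alpha\varepsilon)-\Lambda(\alpha\Delta)\big)$ | $\varepsilon^{-1/a}$ |
| Convex | $\sqrt{\beta R^2/\varepsilon}$ | $\sqrt{\beta R^2/\varepsilon}+\frac{\sigma^2R^2}{\varepsilon^2}$ | Corollary 7 | $\varepsilon^{-\frac12-\frac3{2a}}\log\frac1\varepsilon$ |
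| Smooth | $\beta\Delta/\varepsilon^2$ | $\frac{\beta\Delta}{\varepsilon^2}\big(1+\frac{\sigma^2}{\varepsilon^2}\big)$ | $\frac{\beta\Delta}{\varepsilon^2}\big(1+N(\varepsilon^2)\big)$ | $\varepsilon^{-2-2/a}$ |

*Table 1. Orders of magnitude needed to reach error $\varepsilon$. Error means $F-F^\star$ in the first two rows and the smallest gradient norm among the iterates in the third. $R$ bounds the initial distance to a minimizer. The last column shows the dependence on $\varepsilon$ for fixed $a>1$ and $\nu<\infty$.*

The method groups a batch into $m$ micro-batches and uses loss differences to combine them. It doubles $m$ when the loss misses a target and halves $m$ when the target is met.

**Algorithm 1.** The inputs are $w_0$, a number $A_0\ge F(w_0)$, tolerances $\lambda_k>0$, and micro-batch sizes $b_k$. Start with $m=1$. For $k=0,1,\dots$, set the target $A_{k+1}=A_k-\lambda_k/(8\beta)$ and run the following *trial*.

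1. Compute $m$ independent micro-batch gradients at $w_k$, each an average of $b_k$ sampled gradients. Let $\{q_i\}$ be an orthonormal basis of their span.
2. With $\tau=\beta^{-1}\sqrt{\lambda_k/m}$, form
$$p(\tau)=\sum_i\frac{F(w_k+\tau q_i)-F(w_k)}{\tau}\,q_i.\tag{7}$$
3. Let $w^+$ be whichever of $w_k$ and $w_k-p(\tau)/\beta$ has the smaller loss.
4. If $F(w^+)\le A_{k+1}$, set $w_{k+1}=w^+$ and $m\leftarrow\max\{1,m/2\}$, and go to the next $k$. Otherwise set $m\leftarrow2m$ and run a new trial.

### 4.1 Model updates

On PL functions, gradient descent needs $O(\kappa\ell)$ updates (Karimi et al., 2016). Sievert and Shah obtain this rate in expectation, with parameters that depend on the noise. Algorithm 1 obtains it almost surely, using only $\alpha$, $\beta$, $F^\star$ and $\Delta$.

**Theorem 1.** *Let $F$ be $\beta$-smooth and $\alpha$-PL. Put $\delta_k=(1-\frac1{8\kappa})^k\Delta$. Run Algorithm 1 with $A_0=F^\star+\Delta$, $\lambda_k=\alpha\delta_k$, and any fixed sequence $b_k$. Almost surely, every update terminates and*

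$$F(w_k)-F^\star\le\delta_k\quad\text{for all }k.$$

*In particular, the error is at most $\varepsilon$ after $T=\min\{k:\delta_k\le\varepsilon\}\le\lceil8\kappa\ell\rceil$ updates.*

For convex functions, the benchmark is the accelerated stochastic method of Lan (2012). That method needs unbiased gradients, so we combine the projection with a fresh average on the orthogonal complement of the span.

**Theorem 2.** *Let $F$ be convex and $\beta$-smooth, with a minimizer within distance $R$ of $w_0$, and let $\varepsilon\le\beta R^2$. Lan's method, run with the estimator (10) of Appendix B.2, reaches $\mathbb EF(w_T)-F^\star\le\varepsilon$ in $T=O(\sqrt{\beta R^2/\varepsilon})$ updates.*

Unlike Algorithm 1, this estimator uses $(\nu,s)$.

**Key lemma.** Both theorems depend on how quickly a random span captures the gradient. Define

$$M(\theta)=2+2\lfloor512N(\theta)\rfloor\le1024\,(1+N(\theta)).$$

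**Lemma 3.** *Let $P$ be the orthogonal projection onto the span of $m$ independent micro-batch gradients of size $b$ at $w$. For each $\theta>0$, with probability at least $1-2^{-\lfloor m/M(\theta)\rfloor}$,*

$$\|(I-P)\nabla F(w)\|^2\le\frac{\theta}{2b}\qquad\text{and}\qquad\operatorname{tr}[(I-P)\Sigma(w)]\le2\theta N(\theta).$$

With $b=1$, the span reaches squared error $\theta$ after about $1+N(\theta)$ samples, whereas the average needs $\sigma^2/\theta$. The proof is in Appendix A.

For smooth non-convex functions, the same lemma gives the update count of gradient descent.

**Theorem 4.** *Let $F$ be $\beta$-smooth and $\varepsilon^2\le\beta\Delta$. Run Algorithm 1 with $A_0=F(w_0)$, $\lambda_k=\varepsilon^2$ and $b_k=1$. Almost surely, it reaches an iterate with $\|\nabla F(w_k)\|\le\varepsilon$ for some $k\le8\beta\Delta/\varepsilon^2$.*

Theorems 1, 2 and 4 are proved in Appendix B.

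### 4.2 Number of gradient computations

The main result concerns PL functions. Write

$$\mathcal I=\int_{\alpha\varepsilon}^{\alpha\Delta}(1+N(\lambda))\frac{d\lambda}{\lambda}=\ell+\Lambda(\alpha\varepsilon)-\Lambda(\alpha\Delta).$$

**Theorem 5.** *Take $b_k=1$ in Theorem 1. The expected total number of gradient computations and loss evaluations in the first $T$ updates is $O(\kappa\mathcal I)$. In particular, it is*

$$O\Big(\kappa\log\frac\Delta\varepsilon+\kappa\,\nu\sum_j\log\Big(1+\frac{s_j}{\nu\alpha\varepsilon}\Big)\Big).$$

*The expected number of trials, including failed ones, is $O(\kappa\ell+\log(1+N(\alpha\Delta)))$.*

By (6), this is never worse than the variance bound. For fixed $\nu<\infty$ it is $o(1/\varepsilon)$ for every spectrum. More specifically, it is

- $O(\varepsilon^{-1/a})$ if $s_j\le j^{-a}$ with $a>1$;
- $O(\log^2(1/\varepsilon))$ if $s_j\le e^{-j}$;
- $O(\kappa\nu r\ell)$ if the noise has rank at most $r\ge1$, however large its variance.

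The algorithm does not use $(\nu,s)$, so the bound holds for the best valid choice. Each trial consists of three rounds of parallel queries.

No gradient-only method achieves $o(1/\varepsilon)$ on this class when $\nu\ge\pi/2$ and $\sigma>0$. To see this, take $F(w)=\frac\alpha2(w\pm2\sqrt{\varepsilon/\alpha})^2$ on $\mathbb R$, with Gaussian noise of variance $\sigma^2$. This noise is admissible by (5). The two problems have disjoint $\varepsilon$-sublevel sets, and each query contributes Kullback–Leibler divergence $8\alpha\varepsilon/\sigma^2$. Distinguishing them takes $\Omega(\sigma^2/(\alpha\varepsilon))$ queries.

Theorem 5 uses about one loss evaluation per sampled gradient. Larger micro-batches trade one resource for the other.

**Corollary 6.** *Fix $\theta>0$ and take $b_k=\lceil\theta/(\alpha\sqrt{\varepsilon\delta_k})\rceil$ in Theorem 1. In expectation, the first $T$ updates use $O(\kappa(\ell+\Lambda(\theta)))$ loss evaluations and*

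$$O\Big(\kappa(\ell+\Lambda(\theta))+\kappa\,\frac{\theta(1+N(\theta))}{\alpha\varepsilon}\Big)$$

*gradient computations.*

*In particular, let $\sigma>0$ and $\theta=\sigma^2/\ell$. Then $O(\kappa\ell)$ loss evaluations and $O(\kappa\ell+\kappa\sigma_\varepsilon^2/(\alpha\varepsilon))$ gradient computations suffice, where $\sigma_\varepsilon^2=\theta(1+N(\theta))\le2\sigma^2$. If $\nu<\infty$, then $\sigma_\varepsilon^2\to0$ as $\varepsilon\to0$.*

Thus the $1/\varepsilon$ rate is beaten with the same order of updates and loss evaluations as in Sievert and Shah.

**Corollary 7.** *Let $\lambda=\varepsilon^{3/2}\beta^{1/2}/R$ and $\bar N=1+N(\lambda)$. The method of Theorem 2 uses*

$$O\Big(\sqrt{\beta R^2/\varepsilon}\;\bar N\log\Big(2+\frac{\sigma^2}{\lambda\bar N}\Big)\Big)$$

*gradient computations and loss evaluations. This is always $O(\sqrt{\beta R^2/\varepsilon}+\sigma^2R^2/\varepsilon^2)$.*

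**Corollary 8.** *In Theorem 4, the expected number of gradient computations and loss evaluations needed to reach an iterate with $\|\nabla F(w_k)\|\le\varepsilon$ is $O(\beta\Delta\varepsilon^{-2}(1+N(\varepsilon^2)))$.*

Sievert and Shah (2019, Cor. 7) state an $O(\varepsilon^{-3})$ bound for this last setting. Their proof bounds $\|\nabla F\|^{-2}$ by a multiple of $\varepsilon^{-1}$ where $\varepsilon^{-2}$ is needed, so Table 1 compares against $\varepsilon^{-4}$. Corollary 8 does give $O(\varepsilon^{-3})$ when $\nu<\infty$ and $s_j\le j^{-2}$.

Theorem 5 and the three corollaries are proved in Appendix C.

### 4.3 Lower bounds

Consider any randomized algorithm that works in *rounds*. In each round it submits loss and gradient queries at arbitrary points, chosen from the answers of earlier rounds. It knows all the class parameters and $F^\star$, and $w_0=0$. It *succeeds* if it queries or returns a point with error at most $\varepsilon$.

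**Theorem 9.** *There are universal constants $c,C>0$ with the following property. Fix $\nu\in[\pi/2,\infty]$, a spectrum $s$, the problem parameters, and any integer $Q$. Then there is a dimension $d$ in which the following hold for every algorithm that makes at most $Q$ queries.*

*(a) Let $\kappa\ge C$. Suppose the algorithm is limited to fewer than $c\kappa\mathcal I$ gradient computations, or to fewer than $c\kappa\ell$ rounds. Then it succeeds with probability less than $3/4$ on some $\beta$-smooth, $\alpha$-PL problem.*

*(b) Let $\beta\Delta\ge C\varepsilon^2$, and measure error by the gradient norm. Suppose the algorithm is limited to fewer than $c\beta\Delta\varepsilon^{-2}(1+N(\varepsilon^2))$ gradient computations, or to fewer than $c\beta\Delta\varepsilon^{-2}$ rounds. Then it succeeds with probability less than $3/4$ on some $\beta$-smooth problem.*

*In both cases the problem has initial gap at most $\Delta$ and noise of type $(\nu,s)$. If $\nu<8$, the noise is Gaussian.*

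By Markov's inequality, Algorithm 1 succeeds with probability at least $3/4$ when stopped at four times its expected-cost bound. That budget does not depend on $d$. Theorem 5 and Corollary 8 are therefore optimal among dimension-free bounds.

At $\nu=\infty$, part (a) extends the bounded-variance PL lower bounds of Masiha et al. (2026) and Ou and Wang (2026) to algorithms that also see exact losses. Taking $\nu=\pi/2$ and all $s_j\le\alpha\varepsilon$ gives the same bound with Gaussian noise. The proof is in Appendix D.

## 5 Practical considerations

Algorithm 1 samples gradients only where $F(w)\le F(w_0)$, so it needs Definition 3 only on that set. As an example, consider population least squares with features $x\sim\mathcal N(0,\Gamma)$ and independent Gaussian label noise of variance $\varsigma^2$. Each $\langle v,\xi\rangle$ is a Gaussian polynomial of degree two, so hypercontractivity gives (3) with $\nu=81$. With $e=w-w^\star$,

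$$\Sigma(w)=(e^\top\Gamma e+\varsigma^2)\Gamma+\Gamma ee^\top\Gamma\preceq(4\Delta+\varsigma^2)\Gamma$$

on the sublevel set. The noise thus inherits the spectral decay of the features.

The results are statements about oracle complexity. On a finite dataset, an exact loss costs a full pass over the data. We do not claim a wall-clock gain, report no experiments, and have not optimized constants. The hard instances of Theorem 9 are high-dimensional and use a general stochastic oracle. They do not rule out gains from small dimension or finite-sum structure.

## 6 Conclusion & Future work

Exact losses can determine how a batch is combined as well as how large it is. With this use, the dimension-free gradient complexity of smooth PL optimization is $\Theta(\kappa\mathcal I)$ in the range of Theorem 9. The known variance bound is the case $\nu=\infty$.

We do not know whether the trade-off in Corollary 6 or the convex bound in Corollary 7 is optimal. It would also be useful to know how much of the gain survives when losses are noisy but cheaper than gradients.

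## A Gradient span bounds

Let $\iota_1,\iota_2,\dots$ be independent uniform signs. We use two standard facts. The first is Khinchin's inequality, $\mathbb E|\sum_{j\le b}\iota_j|\ge\sqrt{b/2}$ (Szarek, 1976). The second is symmetrization followed by contraction (Ledoux and Talagrand, 1991). For integrable i.i.d. vectors $Y_i$ and a bounded set $\mathcal E$, it states

$$\mathbb E\sup_{v\in\mathcal E}\Big(\mathbb E|\langle v,Y_1\rangle|-\frac1n\sum_{i\le n}|\langle v,Y_i\rangle|\Big)\le2\,\mathbb E\sup_{v\in\mathcal E}\frac1n\sum_{i\le n}\iota_i\langle v,Y_i\rangle.\tag{8}$$

### A.1 Proof of Lemma 3

Both conclusions are preserved when the span grows. By splitting the micro-batches into independent groups, it suffices to prove them with probability at least $1/2$ when $m=M(\theta)$. Write $m=2n$, so $n\ge512N(\theta)$. Put $\Sigma=\Sigma(w)$, $S=\theta I+\Sigma/\nu$ and $P^\perp=I-P$. Call the micro-batch gradients $g_1,\dots,g_m$.

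*Differences.* The vectors $Y_i=\sqrt{2b}\,(g_{2i}-g_{2i-1})$ lie in the span. They are i.i.d. and centered, with covariance $4\Sigma$. For fixed $v$, we have $\langle v,Y_1\rangle=\sqrt{2/b}\sum_{j\le b}X_j$, where the $X_j$ are independent copies of the symmetric variable $\langle v,\xi-\xi'\rangle$. Jensen's and Khinchin's inequalities give

$$\mathbb E\Big|\sum_jX_j\Big|=\mathbb E\Big|\sum_j\iota_j|X_j|\Big|\ge\mathbb E|X_1|\;\mathbb E\Big|\sum_j\iota_j\Big|\ge\sqrt{b/2}\;\mathbb E|\langle v,\xi\rangle|.$$

By (3), it follows that $(\mathbb E|\langle v,Y_1\rangle|)^2\ge v^\top\Sigma v/\nu$.

*Directions missed by the span.* Let $Z\ge0$ be the supremum on the left of (8), with $\mathcal E=\{v:v^\top Sv\le1\}$. By (8) and (4),

$$\mathbb EZ\le2\,\mathbb E\Big\|\frac1n\sum_i\iota_iS^{-1/2}Y_i\Big\|\le4\sqrt{N(\theta)/n}\le\frac1{4\sqrt2}.$$

So $Z^2\le1/2$ with probability at least $3/4$. On this event, every $v$ orthogonal to the span satisfies

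$$v^\top\Sigma v/\nu\le(\mathbb E|\langle v,Y_1\rangle|)^2\le\tfrac12v^\top Sv,$$

where the expectation is taken with $v$ held fixed. This rearranges to $v^\top Sv\le2\theta\|v\|^2$. Thus $\|S^{1/2}P^\perp\|_{\rm op}^2\le2\theta$, or equivalently

$$P^\perp\preceq2\theta S^{-1}.$$

Together with (4), this proves the trace bound.

*The gradient.* Let $\bar\xi=\frac1m\sum_ig_i-\nabla F(w)$. The average of the $g_i$ lies in the span, so $P^\perp\nabla F(w)=-P^\perp\bar\xi$. Moreover,

$$\mathbb E\,\bar\xi^\top S^{-1}\bar\xi\le\frac{N(\theta)}{mb}\le\frac1{1024\,b}.$$

Hence $\bar\xi^\top S^{-1}\bar\xi\le1/(4b)$ except with probability $1/256$. With probability more than $1/2$ both events hold, and then $\|P^\perp\nabla F(w)\|^2\le2\theta/(4b)$. ∎

## B Convergence

By (2), each difference quotient in (7) is within $\beta\tau/2$ of the directional derivative. If $P$ projects onto the span of $m$ vectors, then

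$$\|p(\tau)-P\nabla F(w_k)\|\le\beta\tau\sqrt m/2.\tag{9}$$

Every iterate of Algorithm 1 satisfies $F(w_k)\le A_k$. Call update $k$ *feasible* if $F(w_k)\le A_{k+1}$ or $\|\nabla F(w_k)\|^2\ge\lambda_k$. Put $M_k=M(b_k\lambda_k)$.

**Lemma 10.** *Conditionally on the past, a trial with $m$ micro-batches in a feasible update fails with probability at most $2^{-\lfloor m/M_k\rfloor}$. In particular, a feasible update terminates almost surely.*

*Proof.* If $F(w_k)\le A_{k+1}$, the trial cannot fail. Otherwise $h=\nabla F(w_k)$ has $\|h\|^2\ge\lambda_k$. On the event of Lemma 3 with $\theta=b_k\lambda_k$, we have $\|Ph\|^2\ge\lambda_k/2$. The vector $p=p(\tau)$ lies in the span, and $\|p-Ph\|^2\le\lambda_k/4$ by (9). So (2) gives

$$F(w_k-p/\beta)-F(w_k)\le-\frac{\langle Ph,p\rangle}{\beta}+\frac{\|p\|^2}{2\beta}=-\frac{\|Ph\|^2-\|p-Ph\|^2}{2\beta}\le-\frac{\lambda_k}{8\beta}.$$

Since $F(w_k)\le A_k$, the trial succeeds. ∎

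### B.1 Proof of Theorem 1

Since $\delta_k-\alpha\delta_k/(8\beta)=\delta_{k+1}$, we have $A_k=F^\star+\delta_k$ for all $k$. If $F(w_k)>A_{k+1}$, the PL inequality gives

$$\|\nabla F(w_k)\|^2\ge2\alpha\delta_{k+1}\ge\alpha\delta_k=\lambda_k.$$

Every update is therefore feasible, and Lemma 10 applies. The bound on $T$ follows from $\delta_k\le e^{-k/(8\kappa)}\Delta$. ∎

### B.2 Proof of Theorem 2

We use the following result of Lan (2012). Let $F$ be convex and $\beta$-smooth, with a minimizer in the ball of radius $R$ about $w_0$. Suppose unbiased gradient estimates of variance at most $v$ are available. After $T$ updates on this ball, each using one estimate, the AC-SA method has expected error $O(\beta R^2/T^2+R\sqrt{v/T})$.

Let $\lambda$ and $\bar N$ be as in Corollary 7, and put $j=\lceil\log_2(2+\sigma^2/(\lambda\bar N))\rceil$. At a point $w$ with gradient $h$, draw $m=jM(\lambda)$ sampled gradients and let $P$ project onto their span. Lemma 3 gives

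$$\mathbb E\operatorname{tr}[(I-P)\Sigma(w)]\le2\lambda N(\lambda)+2^{-j}\sigma^2\le3\lambda\bar N.$$

We remove the finite-difference bias by the randomized telescoping of Rhee and Glynn (2015). Put $\tau_i=2^{-i-1}\beta^{-1}\sqrt{\lambda/m}$ for $i\ge0$. Draw an independent $J\ge1$ with $\Pr(J=i)=2^{-i}$. With $p(\cdot)$ defined by (7) at $w$, set

$$\hat p=p(\tau_0)+2^J\big(p(\tau_J)-p(\tau_{J-1})\big).$$

By (9), the mean of $\hat p$ over $J$ is $\lim_ip(\tau_i)=Ph$. Also by (9),

$$\|\hat p-Ph\|\le\tfrac12\beta\sqrt m\,(\tau_0+3\tau_0)=\sqrt\lambda.$$

Let $\bar g$ be the average of $\lceil\bar N\rceil$ fresh sampled gradients, and define

$$\hat g=\hat p+(I-P)\bar g.\tag{10}$$

This estimator is unbiased. Its errors in the span and in the complement are orthogonal, so its variance is at most $\lambda+3\lambda$. With $T=\lceil C\sqrt{\beta R^2/\varepsilon}\rceil$, Lan's bound is $O(\varepsilon/C^2+\varepsilon/\sqrt C)$. This is at most $\varepsilon$ for a large universal $C$. ∎

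### B.3 Proof of Theorem 4

While $\|\nabla F(w_k)\|>\varepsilon$, update $k$ is feasible and terminates almost surely. Every iterate that is reached satisfies $F^\star\le F(w_k)\le F(w_0)-k\varepsilon^2/(8\beta)$. Hence $k\le8\beta\Delta/\varepsilon^2$. ∎

## C Number of examples

For the analysis, stop Algorithm 1 when it first reaches an infeasible update. Let $m_k$ be the value of $m$ in the successful trial of update $k$, with $m_k=0$ once the run has stopped.

**Lemma 11.** *Update $k$ uses at most $2b_km_k$ gradient computations and $4m_k$ loss evaluations, apart from the initial evaluation of $F(w_0)$. For every $T$,*

$$\sum_{k<T}\mathbb Em_k\le14\sum_{k<T}M_k,\qquad\max_{k<T}\mathbb Em_k\le14\max_{k<T}M_k.$$

*Proof.* Within an update the values of $m$ double, so they sum to at most $2m_k$. A trial uses $b_km$ gradients and at most $m+1\le2m$ new losses. This proves the first claim.

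The value $m_k$ equals the starting value of $m$ plus the sum of $m$ over the failed trials of update $k$. The starting value is at most $1+m_{k-1}/2$, where $m_{-1}=0$. Each power of two is tried at most once. By Lemma 10, the sum over failed trials has expectation at most

$$\sum_{i\ge0}2^i2^{-\lfloor2^i/M_k\rfloor}\le2\sum_{i\ge0}2^i2^{-2^i/M_k}\le4\int_0^\infty2^{-x/M_k}\,dx\le6M_k.$$

Thus $\mathbb Em_k\le\frac12\mathbb Em_{k-1}+7M_k$. It follows that $\mathbb Em_k\le7\sum_{i\le k}2^{i-k}M_i$, which gives both inequalities. ∎

### C.1 Proof of Theorem 5

By Lemma 11, the expected cost is $O(\sum_{k<T}(1+N(\lambda_k)))$.

For $k\le T-2$, the interval $[\lambda_{k+1},\lambda_k]$ lies in $[\alpha\varepsilon,\alpha\Delta]$ and has logarithmic length at least $1/(8\kappa)$. On this interval $N\ge N(\lambda_k)$. These terms therefore sum to at most $8\kappa\mathcal I$.

The last term is at most $1+N(\alpha\varepsilon)$. Since $\lambda(1+N(\lambda))$ is nondecreasing,

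$$\mathcal I\ge\int_{\alpha\varepsilon}^{2\alpha\varepsilon}\alpha\varepsilon\,(1+N(\alpha\varepsilon))\frac{d\lambda}{\lambda^2}=\frac{1+N(\alpha\varepsilon)}2.$$

The total is thus $O(\kappa\mathcal I)$.

A failed trial raises $\log_2m$ by one, and a successful trial lowers it by at most one. So there are at most $2T+\log_2m_{T-1}$ trials. Jensen's inequality and Lemma 11 give $\mathbb E\log_2m_{T-1}\le\log_2(14M(\alpha\varepsilon))$. The bound on trials now follows from $1+N(\alpha\varepsilon)\le e^\ell(1+N(\alpha\Delta))$. ∎

### C.2 Proof of Corollary 6

For $k<T$, we have $b_k\lambda_k\ge\theta_k:=\theta\sqrt{\delta_k/\varepsilon}\ge\theta$. Consecutive $\theta_k$ have logarithmic spacing at least $1/(16\kappa)$. The comparison with an integral used above, together with (6), gives

$$\sum_{k<T}N(\theta_k)\le16\kappa\Lambda(\theta)+N(\theta)\le17\kappa\Lambda(\theta).$$

Hence $\sum_{k<T}\mathbb Em_k=O(\kappa(\ell+\Lambda(\theta)))$, which bounds the loss evaluations.

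For the gradients, Lemma 11 gives

$$\sum_{k<T}b_k\mathbb Em_k\le\sum_{k<T}\mathbb Em_k+\frac{14M(\theta)\,\theta}{\alpha\sqrt\varepsilon}\sum_{k<T}\delta_k^{-1/2}.$$

The last sum is geometric and is at most $16\kappa/\sqrt\varepsilon$. This proves the general bound.

For $\theta=\sigma^2/\ell$, (6) gives $\Lambda(\theta)\le\ell$ and $\theta N(\theta)\le\sigma^2$. As $\varepsilon\to0$ we have $\theta\to0$, and then $\theta N(\theta)\to0$ if $\nu<\infty$. ∎

### C.3 Proof of Corollaries 7 and 8

One evaluation of (10) uses $jM(\lambda)+\lceil\bar N\rceil$ gradients and at most $3jM(\lambda)+1$ losses. This gives the first bound of Corollary 7. For the second, $\log(2+x)\le1+x$ and (6) give

$$\bar N\log\Big(2+\frac{\sigma^2}{\lambda\bar N}\Big)\le1+\frac{2\sigma^2}{\lambda},$$

and $\sqrt{\beta R^2/\varepsilon}/\lambda=R^2/\varepsilon^2$.

Corollary 8 follows from Theorem 4 and Lemma 11 with $M_k=M(\varepsilon^2)$. ∎

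## D Lower bounds

The hard function is a chain of blocks, each hiding a unit vector. Finding one vector opens a gate, after which the oracle gives noisy copies of the next. We show that a gate is unlikely to open before the span of these copies comes close to the hidden vector.

### D.1 The function

Fix a smooth nonincreasing function $\varphi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac14]$ and $0$ on $[\frac12,\infty)$. Fix a smooth odd function $\chi$ with $0\le\chi'\le1$ that equals the identity on $[-2,2]$ and is constant on $[3,\infty)$. Then $|\chi(x)|\le\min\{3,|x|\}$.

Take unit vectors $u_1,\dots,u_H\in\mathbb R^{d_0}$ and scales $\rho_1\ge\dots\ge\rho_H>0$. Write $w=(\rho_1y_1,\dots,\rho_Hy_H)$ with $y_t\in\mathbb R^{d_0}$. Set

$$\omega_t=\langle u_t,y_t\rangle,\qquad\psi_t=\varphi(\|y_t-u_t\|),\qquad\psi_0=1.$$

Gate $t$ is *open* at $w$ if $\|y_t-u_t\|<\frac12$, and gate $0$ is always open. Define

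$$F(w)=L\sum_{t=1}^H\rho_t^2h_t,\qquad h_t=\tfrac12\|y_t\|^2+\tfrac72-\psi_{t-1}\big(3+\chi(\omega_t)\big).$$

The Hessian of $h_t$ in $(y_{t-1},y_t)$ has universally bounded operator norm. Since $\rho_t\le\rho_{t-1}$, so does the Hessian of $\rho_t^2h_t$ in $w$. Each block appears in at most two terms. Hence $F$ is $C_1L$-smooth for a universal $C_1$, and we set $L=\beta/C_1$.

We have $h_t\ge\frac12\omega_t^2+\frac12-|\omega_t|\ge0$, and all $h_t$ vanish when $y_t=u_t$ for every $t$. Thus

$$F^\star=0,\qquad F(0)\le\tfrac72L\sum_t\rho_t^2.\tag{11}$$

The gradient in block $t$ of $w$ is

$$\nabla_tF=L\rho_t\big[y_t-\psi_{t-1}\chi'(\omega_t)\,u_t+\gamma_t(y_t-u_t)\big].\tag{12}$$

Here $\gamma_t=0$ unless $t<H$ and $\frac14<\|y_t-u_t\|<\frac12$. In that case

$$\gamma_t=-\frac{\rho_{t+1}^2}{\rho_t^2}\,\big(3+\chi(\omega_{t+1})\big)\,\frac{\varphi'(\|y_t-u_t\|)}{\|y_t-u_t\|}\ge0.$$

**Lemma 12.** *Let $t_\star$ be the first index with $\|y_t-u_t\|>\frac14$. Then*

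$$\|\nabla F\|\ge\frac{L\rho_{t_\star}}6,\qquad F\le\frac2L\|\nabla F\|^2+\frac{11}2L\sum_{t>t_\star}\rho_t^2.$$

*If there is no such index, then $F\le\frac2L\|\nabla F\|^2$.*

*Proof.* Suppose first that $\psi_{t-1}=1$. This holds for all $t\le t_\star$, and for all $t$ if $t_\star$ does not exist. The inner product of the bracket in (12) with $y_t-u_t$ is at least

$$\|y_t-\omega_tu_t\|^2+(\omega_t-\chi'(\omega_t))(\omega_t-1).$$

The last product is at least $(\omega_t-1)^2$ when $\omega_t\ge-2$, and at least $\frac23(\omega_t-1)^2$ otherwise. Therefore

$$\|\nabla_tF\|\ge\tfrac23L\rho_t\|y_t-u_t\|.$$

At $t=t_\star$ this is the first claim. Next, $x-\chi(x)\le(x-2)_+\le(x-1)^2/4$ for all $x$, so

$$h_t=\tfrac12\|y_t-u_t\|^2+\omega_t-\chi(\omega_t)\le\tfrac34\|y_t-u_t\|^2.$$

The last two displays give $L\rho_t^2h_t\le\frac2L\|\nabla_tF\|^2$.

Now let $t>t_\star$, and use $h_t\le\frac12\|y_t\|^2+\frac72$. If $\|y_t\|\le2$, then $h_t\le\frac{11}2$. If $\|y_t\|>2$, then $\gamma_t=0$ and $\|\nabla_tF\|\ge L\rho_t\|y_t\|/2$. In either case,

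$$L\rho_t^2h_t\le\tfrac2L\|\nabla_tF\|^2+\tfrac{11}2L\rho_t^2.$$

Summing over $t$ completes the proof. ∎

### D.2 The noise

Let $u_t=U_te_1$, where $U_t$ is an orthogonal matrix. Put $\mu_t=L^2\rho_t^2$ and $n_t=N(\mu_t)$. A *key* for block $t$ is a vector $U_tx$, with $x$ drawn as follows.

If $n_t<2$, let $x=e_1$. Otherwise let

$$x=r_t\,\eta\,(e_1+\zeta).$$

Here $\eta$ is Bernoulli with mean $1/r_t$, and $\zeta$ is an independent standard Gaussian vector on the first $D_t$ coordinates. With $\bar r=\max\{1,\lfloor\nu/4\rfloor\}$, the parameters are

$$(r_t,D_t)=\begin{cases}\big(\min\{\bar r,\lfloor n_t/2\rfloor\},\ 1\big)&\text{if }2\le n_t<2\nu,\\[2pt]\big(\bar r,\ \lfloor n_t/(2\nu)\rfloor\big)&\text{if }n_t\ge2\nu.\end{cases}$$

Since $\nu/8\le\bar r\le\nu$, both cases give $r_tD_t\ge n_t/32$. We take $d_0\ge\max_tD_t$.

The *frontier* of $w$ is one plus the largest index of an open gate. If the frontier is $t\le H$, the gradient oracle returns (12) with one change: in block $t$, the term $\psi_{t-1}\chi'(\omega_t)u_t$ is replaced by $\psi_{t-1}\chi'(\omega_t)U_tx$ for a fresh key. We say that this query *issues* a key for block $t$. If the frontier is $H+1$, the oracle returns the exact gradient.

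**Lemma 13.** *This oracle is unbiased, and its noise has type $(\nu,s)$. The noise is Gaussian if $\nu<8$.*

*Proof.* Only a frontier $t\le H$ with $n_t\ge2$ needs attention. The noise is $\sqrt{\mu_t}\,U_t(x-e_1)$ times a deterministic scalar in $[-1,0]$, and $\mathbb Ex=e_1$. On the first $D_t$ coordinates, $x$ has covariance $(r_t-1)e_1e_1^\top+r_tI$. If $\nu<8$, then $r_t=1$ and $x$ is Gaussian.

To check (3), let $v$ be supported on these coordinates. The variance of $\langle v,x\rangle$ is at most $(2r_t-1)\|v\|^2$. By the symmetry of $\zeta$,

$$\mathbb E|\langle v,x-e_1\rangle|\ge\mathbb E|r_t\eta\langle v,\zeta\rangle|=\sqrt{2/\pi}\,\|v\|.$$

It therefore suffices that $\frac\pi2(2r_t-1)\le\nu$. This holds because $r_t=1$ or $r_t\le\nu/4$.

To check (4), note that $\Sigma(w)$ has rank at most $D_t$ and eigenvalues at most $2r_t\mu_t$. If $n_t<2\nu$, there is one eigenvalue, of size at most $n_t\mu_t\le\sigma^2$, and (5) applies. Otherwise the left side of (4) is at most

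$$D_t\min\{\nu,\,2\nu\mu_t/\lambda\}\le n_t\min\{1,\mu_t/\lambda\}\le N(\lambda).$$

The last step uses the monotonicity of $N(\lambda)$ and $\lambda N(\lambda)$. ∎

### D.3 The cost of opening gates

Draw the keys in advance, so that the $i$th key issued for block $t$ is $U_tx_{t,i}$. Define

$$J_t=\min\big\{j:\operatorname{dist}\big(e_1,\operatorname{span}(x_{t,1},\dots,x_{t,j})\big)\le\tfrac34\big\}\ge1.$$

**Lemma 14.** *For every $H_0\le H$, with probability at least $1/3$,*

$$\sum_{t\le H_0}J_t\ge2^{-15}\sum_{t\le H_0}(1+n_t).$$

*Proof.* We first show that

$$\Pr\big(J_t\ge2^{-13}(1+n_t)\big)\ge\tfrac12.\tag{13}$$

This is trivial if $n_t<2$. Otherwise drop the subscript $t$ and put $j=\lfloor D/32\rfloor$. By Markov's inequality, with probability at least $3/4$, at most $j$ of the first $\lfloor rD/128\rfloor$ keys have $\eta=1$.

Suppose $j\ge1$. The first $j$ vectors $x_i$ with $\eta=1$, divided by $r$, form a $D\times j$ matrix. Its first row is $a^\top$ with $a\sim\mathcal N(\mathbf 1,I_j)$. Its other rows form an independent standard Gaussian matrix $G$. The squared norm of the projection of $e_1$ onto its column span is

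$$a^\top(aa^\top+G^\top G)^{-1}a\le a^\top(G^\top G)^{-1}a.$$

The inverse Wishart identity $\mathbb E(G^\top G)^{-1}=I/(D-j-2)$ shows that the right side has mean $2j/(D-j-2)\le2/29$. A distance of at most $3/4$ requires a squared projection of at least $7/16$, which has probability below $1/4$. If $j=0$, the span is trivial and the distance is $1$.

Thus $J\ge rD/128\ge n/4096$ with probability at least $1/2$. Since $n\ge2$, this proves (13).

Let $W=2^{-13}\sum_{t\le H_0}(1+n_t)$. Let $Y$ be the same sum restricted to those $t$ for which the event in (13) occurs. Then $0\le Y\le W$ and $\mathbb EY\ge W/2$, so $\Pr(Y\ge W/4)\ge1/3$. Finally, $\sum_{t\le H_0}J_t\ge Y$. ∎

Now let the $U_t$ be independent Haar-distributed orthogonal matrices. Treat the algorithm's output as one more query, made in an extra round. A *violation* is a query at which some gate $t\ge1$ is open although fewer than $J_t$ keys for block $t$ were issued in earlier rounds.

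Issuing a key for block $t$ requires a query at which gate $t-1$ is open. Downward induction on $t$ gives the following statement.

> $(\ast)$ Suppose rounds $1,\dots,i$ contain no violation and gate $t$ is open at a query of round $i$. Then $i>t$, and for every $t'\le t$ at least $J_{t'}$ keys for block $t'$ were issued before round $i$.

**Lemma 15.** *If $d_0>2Q$, an algorithm with at most $Q$ queries commits a violation with probability at most $4H(Q+1)^2/(d_0-Q)$.*

*Proof.* Fix $1\le t\le H$ and $0\le j\le Q$. Let $E_{t,j}$ be the event that the first round with a violation contains a query with gate $t$ open, and that exactly $j<J_t$ keys for block $t$ were issued before this round. These events cover the event of a violation.

On $E_{t,j}$, statement $(\ast)$ shows that gates $t,\dots,H$ were closed at every query of the earlier rounds. At such a query, $\psi_{t'}=\gamma_{t'}=0$ for all $t'\ge t$. Moreover, either $\psi_{t-1}=0$, or the frontier is $t$ and the vector $u_t$ in (12) is replaced by a key. The earlier answers therefore depend on $U_t$ only through the scalars $\omega_t$ and the first $j$ keys.

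Let $\mathcal G$ be the $\sigma$-field generated by

- the algorithm's randomness and all the vectors $x_{t',i}$;
- all $U_{t'}$ with $t'\ne t$;
- the first $j$ keys of block $t$.

Let $V$ be the span of these $j$ keys. Then $J_t$, $V$ and $P_Vu_t$ are $\mathcal G$-measurable. By Haar invariance, $v=u_t-P_Vu_t$ is conditionally uniform on a sphere in $V^\perp$. When $j<J_t$, the radius of this sphere lies in $(\frac34,1]$.

Simulate the algorithm, answering every query as if gates $t,\dots,H$ were closed. Stop once $Q+1$ queries have been submitted, or when answering a submitted round would need key $j+1$ of block $t$. On $E_{t,j}$, the violating query is among the simulated queries. Given $\mathcal G$, the simulation sees $v$ only through the linear measurements $\langle v,P_{V^\perp}y_t\rangle$.

Let $W$ be the span of the vectors $P_{V^\perp}y_t$ over the simulated queries. Orthonormalize these vectors in order, and extend the list to $Q+1$ vectors in $V^\perp$. Each vector in the list is determined by $\mathcal G$ and the coordinates of $v$ along the earlier ones. Given those coordinates, the remainder of $v$ is uniform on a sphere in the orthogonal complement. So the $Q+1$ coordinates have the same law as $Q+1$ fixed coordinates of $v$, and

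$$\mathbb E\big[\|P_Wv\|^2\mid\mathcal G\big]\le\frac{Q+1}{d_0-Q}.$$

On $E_{t,j}$, some simulated query has $\|y_t-u_t\|<\frac12$. Then $\operatorname{dist}(v,W)<\frac12$, so $\|P_Wv\|^2>\frac9{16}-\frac14>\frac14$. Markov's inequality gives $\Pr(E_{t,j})\le4(Q+1)/(d_0-Q)$. A union bound over $t$ and $j$ finishes the proof. ∎

### D.4 Proof of Theorem 9

In each part we choose the scales and an index $H_0$ so that every point with error at most $\varepsilon$ has an open gate of index at least $H_0$. We then take $d_0$ so large that the bound in Lemma 15 is at most $1/24$.

Consider an algorithm limited to fewer than $H_0$ rounds, or to fewer than $2^{-15}\sum_{t\le H_0}(1+n_t)$ gradient computations. By $(\ast)$ and Lemmas 14 and 15, it succeeds with probability at most $\frac23+\frac1{24}<\frac34$. This probability is an average over $(U_t)$, so the same bound holds for some fixed choice of the matrices. It remains to choose the parameters.

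**(a) PL functions.** Assume $\kappa\ge400C_1$, and set

$$K=\Big\lfloor\frac L{400\alpha}\Big\rfloor\ge1,\qquad\rho_t^2=\frac{\Delta}{7KL}\,e^{-(t-1)/K},\qquad H_0=\Big\lfloor K\log\frac{\Delta}{6\varepsilon}\Big\rfloor,\qquad H=H_0+K.$$

Then $\sum_{t'>t}\rho_{t'}^2\le K\rho_t^2$ for every $t$. By (11), $F(0)\le\Delta$. By Lemma 12,

$$F\le\frac{2+198K}{L}\|\nabla F\|^2\le\frac{\|\nabla F\|^2}{2\alpha},$$

so $F$ is $\alpha$-PL on the whole space.

If gates $H_0,\dots,H$ are all closed, then $h_t\ge\frac72$ for the last $K$ blocks. In that case

$$F\ge\frac\Delta2\,e^{-H_0/K-1}\ge\frac{3\varepsilon}e>\varepsilon,$$

as required.

Put $x_0=H_0/K$. Since $\Delta\ge20\varepsilon$, we have $x_0\ge1$ and $\ell-3\le x_0\le\ell$. Hence $H_0\ge K\ell/4=\Omega(\kappa\ell)$, which is the bound on rounds.

For the bound on gradients, let $\phi(x)=1+N(\alpha\Delta e^{-x})$. This function is nondecreasing, satisfies $\phi(x+y)\le e^y\phi(x)$ for $y\ge0$, and has $\int_0^\ell\phi=\mathcal I$. Since $K\ge L/(800\alpha)$, we have $\mu_t\le311\,\alpha\Delta e^{-t/K}$. Therefore

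$$\sum_{t\le H_0}(1+n_t)\ge\frac1{311}\sum_{t\le H_0}\phi(t/K)\ge\frac K{311}\int_0^{x_0}\phi.$$

The rest of the integral satisfies

$$\int_{x_0}^\ell\phi\le3e^4\phi(x_0-1)\le3e^4\int_0^{x_0}\phi.$$

So $\sum_{t\le H_0}(1+n_t)=\Omega(\kappa\mathcal I)$.

**(b) Smooth functions.** Set $\rho_t=7\varepsilon/L$ and $H=H_0=\lfloor2L\Delta/(343\varepsilon^2)\rfloor$. For $C$ large enough, $H\ge1$ and $H=\Omega(\beta\Delta/\varepsilon^2)$. By (11), $F(0)\le\Delta$. If gate $H$ is closed, then $t_\star$ exists, and Lemma 12 gives $\|\nabla F\|\ge7\varepsilon/6>\varepsilon$. Finally, $n_t=N(49\varepsilon^2)\ge N(\varepsilon^2)/49$, so

$$\sum_{t\le H}(1+n_t)=\Omega\big(\beta\Delta\varepsilon^{-2}(1+N(\varepsilon^2))\big).\qquad∎$$
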